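# Fast Shape Formation for Interchangeable Microrobots under Group-Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how quickly $n$ microrobots under group-control can change from one planar shape to another when it does not matter which robot goes where. A shape is any set of $n$ points, at least $s$ apart, in a square of side $D$. The robots have unit speed and turning radius $r$, and move without noise or obstacles. They start with a common heading, in an order chosen by the planner and preserved from shape to shape. We prove that $\lceil\log_2 n\rceil+2$ groups suffice to form every shape exactly and without collisions in time $O(D\log n)$. With $O(\log^2 n)$ groups the time falls to $O(D)$, the worst-case order for independently actuated robots. Both bounds assume $s\ge r\,\mathrm{polylog}\,n$ and omit an additive turning time $(r/s)D\sqrt n\,\mathrm{polylog}\,n$, which does not grow when the shapes are dilated. In contrast, if each robot has a prescribed goal, worst-case time $O(D)$ requires $\Omega(n/\log n)$ groups.

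## 1 Introduction

Microrobots are usually too small to carry their own power and control, so a whole swarm is driven by one external field. Individual motion has been obtained by fabricating robots that respond differently to the field [8], by exploiting differences in turning rate or speed [3, 5], and by designing obstacles that rearrange identical particles [2, 9].

Li, Žefran and Paprotny [12] proposed *group-control*, in which on-board finite-state machines [14] place each robot in several groups that can be activated separately. Li, Mehri Shervedani, Žefran and Paprotny [11] showed that about $\log_2 n$ groups suffice to position $n$ robots independently. They identified efficient parallel motion as the central remaining problem and explored it in simulations with six robots. Their controllability construction doubles the control sequence for every two robots it eliminates, so its length is exponential in $n$.

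That work assigns a goal to each robot. With this formulation, no planner can be fast unless there are very many groups: with $m$ groups, some tasks of extent $D$ take time $\Omega(D\sqrt{n/(m\log m)})$ (Section 6.3). Assembly from identical parts, however, only requires the robots to occupy a given *set* of positions. The freedom to choose the assignment is widely used for independently actuated robots [17], although such robots can achieve constant stretch even with prescribed goals [7]. We show that under group-control this freedom reduces the required number of groups from nearly linear to polylogarithmic.

We work in the noise-free model of [11], without obstacles. The robots start with a common heading and in an order specified by the planner, and shape points are separated by at least a polylogarithmic multiple of the turning radius. Up to a turning time that is unchanged when the shapes are dilated, we prove the following for all shapes in a square of side $D$.

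- With $\lceil\log_2 n\rceil+2$ groups, any shape can be changed into any other in time $O(D\log n)$. The robots keep a constant fraction of the shape separation throughout (Theorem 1). At least $\log_2 n$ groups are necessary.
- With $O(\log^2 n)$ groups, the time is $O(D)$, and the robots keep an inverse polylogarithmic fraction of the separation (Theorem 2).

The allocations are explicit, and planning requires no search of the configuration space.

The proofs use several classical ideas. Ordering points along a space-filling curve is familiar from routing [16]. Applying Cauchy–Schwarz one dyadic scale at a time comes from Bernstein's theorem on absolutely convergent Fourier series. Proposition 3 adapts the switching-game argument of Brown and Spencer [6], with four-wise independence [1] and the fourth moment method [4]. Proposition 4 uses Maurey's sampling argument [15], and the lower bound is an application of the Kahane–Salem–Zygmund argument [10].

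## 2 Background

### 2.1 Group-Control

A MicroStressBot either moves forward or turns about a pivot, according to the state of its steering arm. An *allocation* is a list of subsets $G_1,\dots,G_m$ of the robots, called groups, fixed at fabrication. One group is active at a time. Its members move forward and all other robots turn.

Our allocations contain the empty group, which turns every robot, as in [11]. They also contain the full group, which moves every robot. Both are included in our counts.

### 2.2 Hilbert Order

Divide a square into a dyadic grid of *cells*. A *$q$-square* is a dyadic square made of $4^q$ cells. Hilbert's curve numbers the cells from $0$ so that, for each $q$:

- the $q$-squares are exactly the runs of cells numbered $k4^q,\dots,(k+1)4^q-1$;
- consecutive $q$-squares share a side.

An *interval* $I$ is a run of consecutive cells, and $|I|$ is their number. We also write $I$ for the region they cover.

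## 3 Modeling

### 3.1 Dynamics

Robot $j$ has pivot position $p_j\in\mathbb C$ and heading $\theta_j$. Put $a_{lj}=1$ if $j\in G_l$ and $a_{lj}=0$ otherwise. While $G_l$ is active,

$$\dot p_j=a_{lj}e^{\mathrm i\theta_j},\qquad \dot\theta_j=(1-a_{lj})/r. \tag{1}$$

This is the model of [11] at unit speed. A *schedule* is a finite sequence of activations with nonnegative durations. The *clearance* of a motion is the smallest distance between two pivots at any time. Robot bodies cannot collide if each lies within less than half the clearance of its pivot.

Throughout, $n\ge2$ and $L=\lceil\log_2 n\rceil$. The letters $c,C$ and all implied constants denote positive absolute constants.

### 3.2 Shapes

Fix $D$ and $s$. A *shape* is a set of $n$ points in $[0,D]^2$ with pairwise distances at least $s$.

**Definition 1.** A *shape planner* assigns to every shape $S$ a bijection $f_S$ from the robots to $S$. For every pair $S,S'$ it gives a schedule from positions $f_S$ to positions $f_{S'}$, with all headings zero at the start and at the end.

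These schedules can be concatenated, so the order $f_S$ must be established only once. For example, if the robots are fabricated in a layout $S$, the robot built at $f_S(j)$ is given the group memberships of robot $j$.

## 4 Controllability Analysis

We first find a norm that measures the time needed for a displacement. We then show that the swarm can follow any path that is short in this norm.

### 4.1 Heading Patterns

A *pattern* is a vector $v\in\mathbb C^n$ of the form

$$v_j=\exp\mathrm i\Big(\varphi_0+\sum_l\varphi_la_{lj}\Big),\qquad \varphi_0,\dots,\varphi_m\in\mathbb R .$$

**Proposition 1.** *If the allocation contains the empty group, the heading vector $(e^{\mathrm i\theta_j})_j$ can be changed from any pattern to any other with $O(m)$ activations and in time $O(mr)$. Each robot stays within $\pi r$ of its position and returns to it.*

*Proof.* We use the maneuver of [11, Proposition 1]. Activate $G_l$ for time $t<\pi r$, turn every robot by $\pi$, and repeat both steps. The members of $G_l$ go out and back, recovering their poses. The other robots turn by $2t/r$ modulo $2\pi$. This changes $\varphi_l$ by any desired angle and otherwise affects only $\varphi_0$. Do this for each group, then correct $\varphi_0$ with the empty group. ∎

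Setting the pattern $v$ and activating the full group for time $t$ displaces the swarm by $tv$. We call this a *move of length $t$*.

### 4.2 Cost of a Displacement

**Definition 2.** The *cost* $\|z\|$ of $z\in\mathbb C^n$ is the least value of $\sum_k t_k$ over representations $z=\sum_k t_kv^{(k)}$ with $t_k\ge0$ and patterns $v^{(k)}$. The cost of a polygonal path in $\mathbb C^n$ is the sum of the costs of its edges.

When the patterns span $\mathbb C^n$, the cost is a norm, and $|z_j|\le\|z\|$ for all $j$.

Let $\mathcal P$ partition the robots into *blocks*. If $z$ is constant on blocks, write $z_u$ for its value on block $u$. The next bound counts each block once, however many robots it contains.

**Proposition 2.** *Suppose that $d$ of the groups are unions of blocks and give the blocks distinct membership vectors $\alpha_u\in\{0,1\}^d$. If $z$ is constant on blocks, then*

$$\|z\|\le\Big(\sum_{u\in\mathcal P}|z_u|^2\Big)^{1/2},$$

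*with a representation using at most $2^d$ patterns.*

*Proof.* Let $x$ be uniform in $\{0,1\}^d$. Put $\chi_u(x)=(-1)^{\alpha_u\cdot x}$ and $g=\sum_u z_u\chi_u$. The $\chi_u$ are orthonormal, so $z_u=\mathbb E[g\chi_u]$. For each $x$, the vector equal to $g(x)\chi_u(x)$ on block $u$ is $|g(x)|$ times a pattern. Hence $\|z\|\le\mathbb E|g|\le(\mathbb E|g|^2)^{1/2}$. ∎

Additional groups let parts of the swarm pay this cost simultaneously. Put $d=\lceil\log_2(n+1)\rceil$ and give the blocks distinct nonzero labels $\alpha_u\in\mathbb F_{2^d}$. The *BCH groups* of $\mathcal P$ are the $2d$ groups defined by the bits of $(\alpha_u,\alpha_u^3)$. Any four or fewer of these vectors are linearly independent over $\mathbb F_2$, since they are columns of the parity-check matrix of a double-error-correcting BCH code [13].

**Proposition 3.** *Suppose the allocation contains the BCH groups of $\mathcal P$. Suppose also that it contains a family of groups, called buckets, which partition the swarm and are unions of blocks. If $z$ is constant on blocks, then*

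$$\|z\|\le\rho:=\sqrt3\,\max_{\text{buckets }B}\Big(\sum_{u\subseteq B}|z_u|^2\Big)^{1/2}.$$

*Proof.* Let $x$ be uniform in $\{0,1\}^{2d}$ and put $\chi_u(x)=(-1)^{(\alpha_u,\alpha_u^3)\cdot x}$. These signs are four-wise independent. For a real vector $\mu$, the sum $X=\sum_u\mu_u\chi_u$ therefore has $\mathbb EX^2=|\mu|_2^2$ and $\mathbb EX^4\le3|\mu|_2^4$. Hölder's inequality $\mathbb EX^2\le(\mathbb E|X|)^{2/3}(\mathbb EX^4)^{1/3}$ gives

$$\mathbb E|X|\ge|\mu|_2/\sqrt3 .$$

The left side is the support function of the compact convex set $\{(\mathbb E[g\chi_u])_u:-1\le g\le1\}$. This set thus contains the Euclidean ball of radius $1/\sqrt3$.

Apply this to the real and imaginary parts of $z$ on each bucket $B$. We obtain a complex function $g_B$ with $|g_B|\le\rho$ and $z_u=\mathbb E[g_B\chi_u]$ for $u\subseteq B$. Every point of the unit disc is the midpoint of two points of the unit circle, so we can write

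$$g_B(x)=\tfrac\rho2\big(\omega_B^+(x)+\omega_B^-(x)\big),\qquad|\omega_B^\pm(x)|=1 .$$

For each $x$ and each sign, the vector equal to $\omega_B^\pm(x)\chi_u(x)$ on $u\subseteq B$ is a pattern, because the buckets are disjoint groups. Thus $z$ is $\rho$ times an average of $O(n^2)$ patterns. ∎

### 4.3 Following a Path

Executing a representation term by term may take the robots far from the intended path. To avoid collisions we interleave short moves. In this subsection, distances in $\mathbb C^n$ are measured in the maximum norm.

**Proposition 4.** *Suppose the allocation contains the empty group, the full group, and at most $L+1$ groups that together distinguish all robots. Let $\gamma$ be a polygonal path of cost at most $\Lambda$, and let $\delta\ge\pi r$. The swarm can go from the start of $\gamma$ exactly to its end, with zero initial and final headings, while staying within $3\delta$ of $\gamma$. The schedule has at most*

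$$K=O\big(m(\Lambda\sqrt n\,L/\delta+nL^2)\big)$$

*activations and lasts $O(\Lambda+\delta\sqrt n+rK)$.*

*Proof.* We first show that any polygonal path $\beta$ of cost $\lambda>0$ can be followed, including its endpoint, to within $\lambda/(4\sqrt n)$. This will take $N=\lceil CnL\rceil$ moves of total length $\lambda$. For now we ignore the excursions made while turning.

Cut $\beta$ into $N$ arcs of cost $\lambda/N$. The displacement along each arc is $\lambda/N$ times a convex combination of patterns. Independently for each arc, draw a pattern from that combination and make a move of length $\lambda/N$.

Consider the real or imaginary part of one robot's error after a given number of moves. By Hoeffding's inequality, its absolute value exceeds $\lambda/(16\sqrt n)$ with probability at most $2e^{-N/(512n)}$. There are $2nN$ such events, so for large $C$ none occurs with probability at least $1/2$. During a move a robot travels only a further $\lambda/N$. This proves the claim.

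Now cut $\gamma$ into $\lceil\Lambda/(\delta\sqrt n)\rceil$ pieces of cost at most $\delta\sqrt n$. Suppose the swarm is within $\delta$ of the start of a piece. By Proposition 2, the straight segment to that start costs at most $\delta\sqrt n$. Apply the claim to this segment followed by the piece. The swarm stays within $3\delta/2$ of $\gamma$ and finishes within $\delta/2$ of the end of the piece, so the argument continues with the next piece.

After the last piece, apply the claim repeatedly to the segment leading to the endpoint of $\gamma$. An error $e$ has cost at most $e\sqrt n$, so each repetition divides it by at least four. After $L$ repetitions the remaining displacement costs at most $\delta$. Execute its $O(n)$ patterns from Proposition 2 exactly.

In total we have made $O((\Lambda/(\delta\sqrt n)+L)N)$ moves of combined length $O(\Lambda+\delta\sqrt n)$. By Proposition 1, each move and the final reset of the headings need $O(m)$ activations and turning time $O(mr)$. Turning adds a temporary deviation of at most $\pi r\le\delta$. ∎

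If $\gamma$ has clearance $\varepsilon\ge12\pi r$, taking $\delta=\varepsilon/12$ gives a schedule with clearance at least $\varepsilon/2$. It remains to find cheap paths with good clearance.

## 5 Motion Planning

Our paths gather a shape by repeatedly merging blocks of robots. Running such a path backward forms a shape.

Choose an integer $h$ so that $w=D/2^h$ satisfies $s/4<w\le s/2$. Divide $[0,2D]^2$ into cells of side $w$, in a Hilbert order whose first $4^h$ cells cover $[0,D]^2$. Assign each point of a shape to a cell of $[0,D]^2$ containing it. Distinct points receive distinct cells, so

$$n\le4^h,\qquad\sqrt n\le D/w<4D/s. \tag{2}$$

Each path begins by moving all robots straight to the centers of their cells. By Proposition 2 this costs at most $w\sqrt n\le D$. Each robot moves at most $w/\sqrt2$, so the clearance stays above $s/4$.

### 5.1 Merging Blocks

Each merge will take place inside its own interval. We need intervals to contain routes that are both short and wide.

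**Proposition 5.** *Any two $q$-squares contained in an interval $I$ are joined by a chain of $O(\sqrt{|I|}/2^q)$ $q$-squares in $I$, each sharing a side with the next. In particular, $I$ has diameter $O(w\sqrt{|I|})$.*

*Proof.* Let $t^*$ be largest such that $I$ contains a $t^*$-square. For each $t$, the $t$-squares in $I$ are consecutive. There are at most six $t^*$-squares, since seven would include a $(t^*+1)$-square. For $t<t^*$, each $t$-square in $I$ is at most three steps from one that lies inside a $(t+1)$-square of $I$.

Climb in this way from each of the two given squares to a $t^*$-square. This links them through $O(1)$ squares of each size, with successive squares either nested or sharing a side. A $t$-square can be crossed in $O(2^{t-q})$ steps between $q$-squares. The total is $O(2^{t^*-q})$, and $4^{t^*}\le|I|$. ∎

Fix $\varepsilon=\eta w$ with $0<\eta\le1/40$. Center an axis-parallel $\varepsilon\times\varepsilon$ *tile* on each robot. If tiles do not overlap, the clearance is at least $\varepsilon$.

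We define when an ordered block of $2^k$ robots is *packed* into a rectangle. A single robot is packed. A block of $2^{k+1}$ robots is packed if both halves are packed and the second rectangle adjoins the first along a full side. It lies to the right for even $k$ and above for odd $k$. Put

$$q(k)=\max\{0,\lfloor k/2\rfloor-1\},\qquad W_k=2^{q(k)}w .$$

A packed block of $2^k$ or $2^{k+1}$ robots has sides at most

$$\varepsilon\,2^{\lfloor k/2\rfloor+1}\le4\eta W_k\le W_k/10. \tag{3}$$

Every interval of at least $2^k$ cells contains a $q(k)$-square. A block of $2^k$ robots is *parked in $I$* if it is packed and centered in a $q(k)$-square contained in $I$.

**Proposition 6.** *Let $|I|\ge2^{k+1}$, and let the halves of a block of $2^{k+1}$ robots be parked in disjoint subintervals of $I$. The block can be parked in $I$ by translating the halves along polygonal routes of total length $O(w\sqrt{|I|})$. All its tiles stay in $I$ and never overlap.*

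*Proof.* Let $Q$ be the square of the first half, and let $Q'$ be the concentric square with half its side. Take a shortest chain of $q(k)$-squares in $I$ from the second half to $Q$. Move the second half through their centers until its center reaches the boundary of $Q'$. Move it along that boundary to the midpoint of the right or top side, as packing requires. Then slide it inward until it touches the first half. By (3), no tiles overlap or leave $I$.

The block is now packed. Center it in $Q$ and move it along another shortest chain into a $q(k+1)$-square of $I$. Finally, center it in that square. Proposition 5 bounds the total length. ∎

A *stage* runs several merges, in disjoint intervals, simultaneously over a parameter interval $[0,1]$. Each merge is traversed at constant speed. At every parameter value, a half $u$ of the merge in $I$ thus has a velocity $z_u$ with

$$|z_u|^2=O(w^2|I|). \tag{4}$$

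The right side is proportional to the area of $I$. Since these areas sum to $O(D^2)$, Proposition 2 will bound the cost of a whole stage by $O(D)$.

### 5.2 Dividing a Shape among Prefabricated Blocks

To use Proposition 3 we must spread this area evenly over the buckets. The difficulty is that block sizes are fixed in hardware, while a shape may be very unevenly distributed. The *span* of a list of numbers is its largest term minus its smallest.

**Proposition 7.** *For integers $N,J\ge1$ there is a table of powers of two with sum $N$, having $J$ columns and $O(\log 2N)$ rows, the last possibly incomplete, with the following property. Every increasing list of $N$ numbers, of span $\lambda$, can be cut into runs of consecutive terms and the runs matched to the entries so that:*

1. *each run has as many terms as its entry specifies;*
2. *the spans of the runs in each column sum to at most $2\lambda/J$.*

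*Proof.* Let $N'$ be the part of $N$ not yet entered in the table. While $N'\ge J$, let $b$ be the largest power of two with $J(2b-1)\le N'$, and add a row of $J$ entries equal to $b$. Since $N'<4Jb$, each row removes more than a quarter of $N'$. Finish with a row of fewer than $J$ ones.

Given the list, divide its range into $J$ bins of equal length. Process the rows in order, always taking runs from the left ends of the unused terms of the bins. Suppose the bins hold $N_1,\dots,N_J$ unused terms when a full row with entry $b$ is reached. Then

$$\sum_i\lfloor N_i/b\rfloor\ge\frac{N'-J(b-1)}b\ge J,$$

so $J$ runs of $b$ terms are available, each within one bin. The last row takes the remaining terms singly. Every run has span at most $\lambda/J$, and all spans together sum to at most $\lambda$.

We may permute the runs within each full row. Row by row, give larger spans to columns with smaller current totals. If two totals differ by at most $\lambda/J$, this remains true afterward, because the added spans lie in $[0,\lambda/J]$ and are oppositely ordered. The last row adds only zero spans. The mean column total is at most $\lambda/J$, so the largest is at most $2\lambda/J$. ∎

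## 6 Instantiations of the Motion Planning Problem

For a set $u$ of robots, $I_u$ denotes the smallest interval containing the cells assigned to them.

### 6.1 Case 1: Nearly Minimal Hardware

Number the robots $0,\dots,n-1$. The *binary allocation* has one group for each of the $L$ binary digits, containing the robots for which that digit is one. It also has the empty and full groups.

**Theorem 1.** *Let $s\ge Cr$. The binary allocation, with $\lceil\log_2n\rceil+2$ groups, has a shape planner whose schedules have clearance at least $cs$, use $O((D/s)\sqrt n\,L^3)$ activations, and last*

$$O\Big(DL+\frac rs\,D\sqrt n\,L^3\Big).$$

*Proof.* Let $f_S$ assign the points of $S$ to the robots in Hilbert order. Add fictitious robots $n,\dots,2^L-1$, in order, at the centers of the cells following $[0,D]^2$. There is room by (2). Deleting these robots from a path cannot increase its cost or decrease its clearance.

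Take $\eta=1/40$ and move the robots to their cell centers. Let $\mathcal P_k$ partition the robots according to $\lfloor j/2^k\rfloor$. The intervals $I_u$ for $u\in\mathcal P_k$ are disjoint. Initially every $u\in\mathcal P_0$ is parked in $I_u$.

For $k=0,\dots,L-1$, run a stage that parks every $u\in\mathcal P_{k+1}$ in $I_u$. Its velocity is constant on the blocks of $\mathcal P_k$, which are distinguished by the leading $L-k$ digits. By Proposition 2 and (4), the stage costs

$$O\Big(w\Big(\sum_{u\in\mathcal P_{k+1}}|I_u|\Big)^{1/2}\Big)=O(D).$$

After $L$ stages the whole swarm is packed.

The same construction for $S'$ ends in a translate of this configuration. Join the two configurations by a translation, of cost $O(D)$, and follow the path for $S'$ backward. This gives a path from $f_S$ to $f_{S'}$ with cost $O(DL)$ and clearance at least $\varepsilon=w/40$. Proposition 4 with $\delta=\varepsilon/12$, together with (2), gives the stated bounds. ∎

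**Remark 1.** With fewer than $\log_2n$ groups, two robots have the same memberships. From a common heading their relative position never changes, so the reachable shapes have measure zero. The shapes reachable with fewer than $2n$ activations also have measure zero, by dimension. Thus Theorem 1 is within two groups of the minimum. For $D=O(s\sqrt n)$, its number of activations is within a factor $O(L^3)$ of what almost every shape requires.

### 6.2 Case 2: Constant Slowdown

We now reduce the cost of each stage to $O(D/L)$. Put $J=L$. Divide the robots into *teams*, with sizes given by the table of Proposition 7 for $N=n$. Divide each team $U$ into *squads*, using the table for $N=|U|$. There are $O(L^2)$ teams and $O(L^4)$ squads, and every squad size is a power of two.

Order the robots within each squad. Let $\mathcal P_k$ cut each squad into consecutive blocks of $2^k$ robots, leaving smaller squads whole. Then $\mathcal P_0$ consists of single robots and $\mathcal P_L$ of the squads. Besides the empty and full groups, the allocation contains:

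- **(a)** each team;
- **(b)** for each table position, the union over all teams of the squads in that position;
- **(c)** for each pair of columns $(i,i')$, the union of the squads in column $i'$ of the teams in column $i$;
- **(d)** the BCH groups of $\mathcal P_0,\dots,\mathcal P_L$.

Each family has $O(L^2)$ groups, and each of (a)–(c) partitions the swarm. The allocation depends only on $n$.

**Theorem 2.** *Let $s\ge CrL^8$. This allocation, with $O(\log^2n)$ groups, has a shape planner whose schedules have clearance at least $cs/L^8$, use $O((D/s)\sqrt n\,L^{11})$ activations, and last*

$$O\Big(D+\frac rs\,D\sqrt n\,L^{11}\Big).$$

*Proof.* Take $\eta=c/L^8$ with $c$ sufficiently small.

*Assignment.* List the Hilbert numbers of the cells of $S$ in increasing order. Use Proposition 7 to distribute this list among the teams, and use it again to distribute each team's run among its squads. Within each squad, assign the points in order. This defines $f_S$.

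The intervals of different teams are disjoint, as are those of different squads. The whole list has span less than $4^h$. Applying the column bound twice, the spans of the squads in one group $B$ of family (c) sum to at most $4\cdot4^h/L^2$. If a squad $u$ has at least two robots, then $|I_u|$ is at most twice its span. Hence

$$w^2\sum_{\substack{\text{squads }u\subseteq B\\|u|\ge2}}|I_u|\le\frac{8D^2}{L^2}. \tag{5}$$

*Packing the squads.* Move the robots to their cell centers. For $k=0,\dots,L-1$, run a stage that merges the blocks of size $2^k$ in pairs within every larger squad. The velocity is constant on the blocks of $\mathcal P_k$, and the merges of squad $u$ occupy disjoint subintervals of $I_u$.

Apply Proposition 3 with family (c) as buckets. By (4) and (5), each stage costs $O(D/L)$, so all stages together cost $O(D)$.

Each squad $u$ is now parked in a square with center $y_u$ and side $W_u$, where $W_u=W_k$ if $|u|=2^k$. These squares do not overlap and lie in $[0,D]^2$, so

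$$\sum_uW_u^2\le D^2. \tag{6}$$

The construction for $S'$ gives the same packed squads and the same sides $W_u$, with centers $y'_u$. It remains to translate the squads from $y$ to $y'$. We regard $y$ and $y'$ as vectors in $\mathbb C^n$ that are constant on squads.

*Cost of the translation.* For each team $U$ choose a point $o_U\in I_U$, and let $o$ equal $o_U$ on $U$. The teams are disjoint groups and $|o_U|\le\sqrt2D$. Thus $o$ is $\sqrt2D$ times the average of two patterns, and $\|o\|\le\sqrt2D$.

For a squad $u\subseteq U$, Proposition 5 gives $|y_u-o_U|^2=O(w^2|I_U|)$. Each group of family (b) contains at most one squad from each team. Proposition 3, with these buckets and the partition $\mathcal P_L$, gives

$$\|y-o\|=O\Big(w\Big(\sum_U|I_U|\Big)^{1/2}\Big)=O(D).$$

The same holds for $y'$, so $\|y'-y\|=O(D)$.

*Avoiding collisions.* Choose independent offsets $\xi_u$, uniformly in the discs of radius $W_u/4$ about the origin. Translate the squads along the three segments

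$$y\;\to\;y+\xi\;\to\;y'+\xi\;\to\;y'.$$

By Proposition 2 and (6), $\|\xi\|\le D$, so this path costs $O(D)$. On the first and last segments, each squad stays inside its own square by (3).

On the middle segment, consider squads $u\ne v$ with $W_u\ge W_v$. By (3), they can overlap only if their centers come within $6\eta W_u$ of each other. Once $\xi_v$ is fixed, this requires $\xi_u$ to lie within $6\eta W_u$ of a fixed line segment. That event has probability $O(\eta)$. There are $O(L^8)$ pairs of squads, so with probability at least $1/2$ no pair overlaps.

Fix such offsets and finish by following the packing path for $S'$ backward. We obtain a path from $f_S$ to $f_{S'}$ with cost $O(D)$ and clearance at least $\varepsilon=\eta w$. Proposition 4 with $\delta=\varepsilon/12$ and $m=O(L^2)$, together with (2), completes the proof. ∎

**Remark 2.** Both planners are constructive. Their paths have a number of edges polynomial in $n$ and $D/s$. Each edge is represented by the explicit sum of Proposition 2 or by linear programs of polynomial size in Proposition 3. These representations can replace optimal ones in Proposition 4. Every random step can be checked and succeeds with probability at least $1/2$.

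**Remark 3.** The second term in each time bound is spent turning, and it is unchanged when $D$ and $s$ are scaled together. The first term dominates when $s\ge r\sqrt n\,L^2$ in Theorem 1 and when $s\ge r\sqrt n\,L^{11}$ in Theorem 2. For tightly spaced swarms, with $s=\Theta(r)$ and $D=\Theta(s\sqrt n)$, the turning term dominates and Theorem 1 gives time $O(rnL^3)$.

### 6.3 Case 3: Prescribed Goals

Finally, we show that neither interchangeability nor the ordered start can be dropped.

**Proposition 8.** *For every allocation with $m\ge2$ groups there are signs $\sigma_j\in\{-1,1\}$ with the following property. For every $r$, the displacements $\Delta p_j$ of any schedule of duration $T$ from zero headings satisfy*

$$\Big|\sum_j\sigma_j\,\Delta p_j\Big|\le CT\sqrt{nm\log m}.$$

*Proof.* Let $r\varphi_k$ be the time for which $G_k$ has been active so far. By (1), while $G_l$ is active, the derivative of $\sum_j\sigma_jp_j$ is

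$$F_l(\varphi)=\sum_j\sigma_ja_{lj}\exp\Big(\mathrm i\sum_k(1-a_{kj})\varphi_k\Big).$$

This function is affine in each $e^{\mathrm i\varphi_k}$, so each partial derivative is bounded by $\max|F_l|$. It follows that $\max|F_l|$ is at most twice the maximum over a grid of mesh at most $1/m$. Such a grid needs at most $(7m)^m$ points.

Choose the signs at random. By Hoeffding's inequality and a union bound, with positive probability all of the at most $m(7m)^m$ grid values are $O(\sqrt{nm\log m})$. Fix such signs and integrate over the schedule. ∎

Suppose $D\ge Cs\sqrt n$, and divide the square into five equal vertical strips, each of which can hold a shape. Start the swarm in the middle strip. Prescribe a goal for robot $j$ in the leftmost or rightmost strip according to $\sigma_j$. The sum in Proposition 8 then has modulus at least $nD/5$, so

$$T\ge cD\sqrt{\frac n{m\log m}}. \tag{7}$$

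Worst-case time $O(D)$ for prescribed goals therefore requires $m=\Omega(n/\log n)$, however small $r$ is.

The bound (7) also holds if the robots start in the outer strips according to $\sigma_j$ and must form a shape in the middle strip, with any assignment. Some restriction on the initial order is therefore necessary. Moreover, even independently actuated unit-speed robots need time $\Omega(D)$ to move between shapes in the two outer strips. The first term of Theorem 2 is thus optimal in the worst case.

**Table 1.** Worst-case time for $D\ge Cs\sqrt n$ when the turning term is negligible.

| Groups | Prescribed goals | Shapes, from an ordered start |
|---|---|---|
| $\lceil\log_2n\rceil+2$ | $\Omega(D\sqrt n/\mathrm{polylog}\,n)$ | $O(D\log n)$ |
| $O(\log^2n)$ | $\Omega(D\sqrt n/\mathrm{polylog}\,n)$ | $\Theta(D)$ |

## 7 Conclusion

Under group-control, the polynomial slowdown on large tasks comes from prescribing which robot goes where. Consider a noise-free swarm in the open plane that starts aligned and ordered. With nearly the minimum number of groups, it can form any sequence of sufficiently large shapes, without collisions, within a logarithmic factor of the worst-case time for independent actuation. With $O(\log^2n)$ groups the factor is constant.

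We do not know whether $O(\log n)$ groups already give a constant factor. Our bounds are also stated in terms of the enclosing square, so they do not exploit closeness between successive shapes. Obstacles, noise and unequal turning radii remain to be treated.

## References

1. N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* 7 (1986).
2. A. T. Becker, E. D. Demaine, S. P. Fekete, J. Lonsford, R. Morris-Wright. Particle computation: complexity, algorithms, and logic. arXiv:1712.01197.
3. A. Becker, C. Onyuksel, T. Bretl, J. McLurkin. Controlling many differential-drive robots with uniform control inputs. *Int. J. Robotics Research* 33 (2014).
4. B. Berger. The fourth moment method. *SIAM J. Computing* 26 (1997).
5. T. Bretl. Minimum-time optimal control of many robots that move in the same direction at different speeds. *IEEE Trans. Robotics* 28 (2012).
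6. T. A. Brown, J. H. Spencer. Minimization of ±1 matrices under line shifts. *Colloquium Mathematicum* 23 (1971).
7. E. D. Demaine, S. P. Fekete, P. Keldenich, H. Meijer, C. Scheffer. Coordinated motion planning: reconfiguring a swarm of labeled robots with bounded stretch. *SIAM J. Computing* 48 (2019).
8. B. R. Donald, C. G. Levey, I. Paprotny, D. Rus. Planning and control for microassembly of structures composed of stress-engineered MEMS microrobots. *Int. J. Robotics Research* 32 (2013).
9. S. P. Fekete, J. Friemel, J.-M. Reinhardt, C. Scheffer. Reconfiguration of externally controlled particles in simple, constructible domains. arXiv:2611.37557.
10. J.-P. Kahane. *Some Random Series of Functions*, 2nd ed. Cambridge University Press (1985).
11. S. Li, A. Mehri Shervedani, M. Žefran, I. Paprotny. Group-control motion planning framework for microrobot swarms in a global field. arXiv:2406.13829.
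12. S. Li, M. Žefran, I. Paprotny. Group-based control of large-scale micro-robot swarms with on-board physical finite-state machines. arXiv:2208.08614.
13. F. J. MacWilliams, N. J. A. Sloane. *The Theory of Error-Correcting Codes*. North-Holland (1977).
14. I. Paprotny, M. Žefran. Finite state machine addressable MEMS microrobots: a new paradigm for controlling large numbers of MEMS microrobots. *MARSS* (2017).
15. G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle* (1980–81).
16. L. K. Platzman, J. J. Bartholdi. Spacefilling curves and the planar travelling salesman problem. *J. ACM* 36 (1989).
17. M. Turpin, N. Michael, V. Kumar. CAPT: concurrent assignment and planning of trajectories for multiple robots. *Int. J. Robotics Research* 33 (2014).
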